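\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Uniform Recovery Guarantees for OMP\\ Below the Restricted Isometry Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal Matching Pursuit (OMP) is observed to benefit from extra iterations and from widely spread coefficient magnitudes. We determine what the two together are worth for uniform recovery. Consider the $K$-sparse signals in $\R^N$ with at most about $s$ nonzero magnitudes in any octave, and allow OMP to select $f$ false indices, where $\min\{f,K\}/s\to\infty$. We prove that one Gaussian matrix recovers all these signals once the number of measurements passes
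\[
K+\frac{2K\log(N/K)}{\log(\min\{f,K\}/s)} .
\]
This holds for $K\le N^\theta$ with any $\theta<1$, and the threshold is sharp, including its constants, for $\theta<1/2$. It is of smaller order than the $K\log(N/K)$ measurements which basis pursuit needs for the same signals with any matrix. In particular, $O(K)$ measurements suffice when $N$ is polynomial in $K$ and $s\le K^{1-\epsilon}$. We also prove a lower bound for OMP with an arbitrary matrix and unlimited iterations, which shows that Gaussian matrices are optimal up to a constant whenever $s\le K^{1-\epsilon}$. Finally, for proportional dimensions and $s=o(K/\log K)$, uniform recovery holds up to the limit $K/M=1$.
\end{abstract}

\section{Introduction}

In sparse recovery, a signal $x\in\R^N$ with at most $K$ nonzero entries is to be found from
\[
y=\Phi x,\qquad \Phi=[\phi_1\ \cdots\ \phi_N]\in\R^{M\times N},\quad M\le N .
\]
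Orthogonal Matching Pursuit (OMP) \cite{Pati} starts with the residue $r=y$. Each iteration selects an index maximizing $|\ip{\phi_i}{r}|$ and replaces $r$ by the component of $y$ orthogonal to all selected columns. As in \cite{KE}, we write OMP$_K$ for the version that stops after $K$ iterations, and OMP$_e$ for the version that stops when $r=0$. The latter may select false indices and still return $x$. A guarantee is called \emph{uniform} if one matrix serves all signals of a class, including those chosen with knowledge of the matrix.

\subsection{Restricted Isometry Property and Its Cost}

The best uniform guarantees for OMP rest on the restricted isometry property (RIP) \cite{CT}.

\begin{definition}[Restricted isometry constant]
$\delta_K$ is the least $\delta$ such that $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $K$-sparse $x$.
\end{definition}

The RIP conditions quoted below all force $M$ to be at least of order $K\log(N/K)$ \cite{FR}. The same order is necessary, with any matrix, for basis pursuit (BP) to recover all $K$-sparse signals \cite{FPRU}. Hence such conditions cannot show that OMP needs an order of magnitude fewer measurements than BP.

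\subsection{Recent Developments in the Analysis of OMP}

Zhang \cite{Zhang} proved that OMP$_e$ recovers all $K$-sparse signals in $30K$ iterations under a constant RIP bound. Wang and Shim \cite{WS} lowered this to $\lceil2.8K\rceil$. Livshitz and Temlyakov \cite{LT} obtained $(1+\epsilon)K$ for random coefficients and for coefficients of bounded dynamic range. Karahanoglu and Erdogan gave a condition in terms of the current support estimate.

\begin{theorem}[Online guarantee \cite{KE}]\label{thm:KE}
Suppose that OMP$_e$ has selected $n_c$ correct and $n_f$ false indices. If $\delta_{K+n_f+1}<1/(\sqrt{K-n_c}+1)$, it recovers the signal with no further false index.
\end{theorem}

Their simulations with Gaussian matrices show three effects. OMP$_e$ is clearly better than OMP$_K$. It overtakes BP when the nonzero magnitudes are widely spread, and it is weakest on constant amplitude random sign (CARS) signals. Lastly, its successful runs contain few false indices. They left open how to guarantee a small $n_f$ in advance.

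Decay of the magnitudes has been exploited in several works. For strongly decaying signals, OMP$_K$ succeeds if $\delta_{K+1}<1/3$ \cite{DW}, or if the coherence is below $1/K$ \cite{HDS}. These guarantees are uniform, but they still need at least order $K\log(N/K)$ measurements. The Gaussian analyses in \cite{TG,FlR}, their signal-dependent refinement in \cite{WZY}, and the average-case analysis in \cite{Schnass} treat a signal that is independent of the matrix. We know of no earlier uniform guarantee for OMP, on all supports, with $o(K\log(N/K))$ measurements.

\subsection{Our Contributions}

We measure how closely the magnitudes are packed by
\[
s(x)=\max_{S:\,x_S\ne0}\frac{\|x_S\|_1^2}{\|x_S\|_2^2},
\]
a ratio which also appears in \cite{WZY}. Up to a constant, $s(x)$ is the largest number of nonzero magnitudes in one octave. It equals $K$ for CARS signals and is bounded for geometrically decaying ones. Let $\X(K,s)$ be the set of nonzero $K$-sparse signals with $s(x)\le s$. Their supports, signs and orderings are arbitrary.

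Our main result is Theorem~\ref{thm:sharp}. For Gaussian matrices, it locates the threshold for uniform recovery of $\X(K,s)$ with at most $f$ false indices at
\begin{equation}\label{eq:Mstar}
M^\star=K+\frac{2K\log(N/K)}{\log(\min\{f,K\}/s)} .
\end{equation}
Thus extra iterations and spread magnitudes act through the single ratio $f/s$. The gain stops when $f$ is of order $K$, so the $\frac32K$ iterations considered in \cite{KE} are asymptotically as good as unlimited iterations.

Sufficiency follows from the nonasymptotic Theorem~\ref{thm:upper}. Its proof allows the restricted condition number to diverge. It shows instead that each false selection is an unlikely event, and that all signals together have too few degrees of freedom to produce many such events in one run. Theorem~\ref{thm:all} is a lower bound for every matrix. Section~\ref{sec:PT} derives phase transitions and the worst-case number of false indices, and shows that neither BP nor OMP$_K$ can match \eqref{eq:Mstar}.

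\subsection{Notation}

$T$ is the support of $x$, and $n_f$ is the number of selected indices outside $T$. The restriction of $x$ to $S$ is $x_S$, the indicator vector of $S$ is $1_S$, and $e_j$ is a coordinate vector. Unmarked norms are Euclidean or spectral, and logarithms are natural. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. ``With high probability'' (w.h.p.) means with probability tending to one.

Ties are broken in favour of the smallest index. A nonzero residue satisfies $\ip{r}{\Phi x}=\|r\|^2>0$, so the selected columns are always linearly independent. Therefore OMP$_e$ recovers $x$ exactly when it selects all of $T$. For $r\ne0$ we put
\[
u(r)=\max_i|\ip{\phi_i}{r}|/\|r\| .
\]

\section{Theoretical Analysis}

\subsection{Preliminaries}

Lemma~\ref{lem:sv} collects known estimates, and Lemma~\ref{lem:s} interprets $s(x)$. The other two lemmas are needed only for the converse. Lemma~\ref{lem:BM} uses the Brownian motion observed by Fletcher and Rangan \cite{FlR}. Lemma~\ref{lem:plant} is a truncated second moment argument of the kind used in \cite{RXZ}. Here the coefficients must be continuous, since they produce the additive term $K$ in \eqref{eq:Mstar}.

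\begin{lemma}\label{lem:sv}
Let $G$ be an $M\times n$ Gaussian matrix with $2\le n\le M$, let $D=M-n+1$, and let $t>0$.

(a) \cite{CD}, \cite[Prop.~A.3]{HMT}:
\[
\Pp\{\sigma_{\min}(G)\le t\}\le(et\sqrt M/D)^D .
\]

(b) \cite[Thm.~II.13]{DS}: Each of the events $\sigma_{\min}(G)\le\sqrt M-\sqrt n-t$ and $\|G\|\ge\sqrt M+\sqrt n+t$ has probability at most $e^{-t^2/2}$.
\end{lemma}

\begin{lemma}\label{lem:s}
Let $b$ be the largest number of magnitudes $|x_i|$ in an interval $(a,2a]$, $a>0$. Then $b/2\le s(x)\le4b$. If each sorted magnitude is at most $q<1$ times the preceding one, then $s(x)\le(1+q)/(1-q)$.
\end{lemma}
\begin{IEEEproof}
For the lower bound, take $S$ to be the $b$ indices in the interval. For the upper bounds, sort the magnitudes on $S$ as $a_1\ge a_2\ge\cdots$ and write $\|x_S\|_1^2=\sum_ia_i(a_i+2\sum_{j>i}a_j)$. In the first case $\sum_{j\ge i}a_j\le2ba_i$. In the second, $\sum_{j>i}a_j\le qa_i/(1-q)$.
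\end{IEEEproof}

\begin{lemma}\label{lem:BM}
Let $r^0,r^1,\dots$ be the residues of a fixed vector in $\R^d$ with respect to fixed increasing subspaces, and let $g\sim\mathcal N(0,2I_d)$. Let $Z$ be the maximum of $|\ip g{r^l}|/\|r^l\|$ over those $l$ with $1\le\|r^l\|\le N$, and $Z=0$ if there are none. Then $\E Z=O(\sqrt{\log\log N})$, with an absolute constant.
\end{lemma}
\begin{IEEEproof}
Put $\tau_l=\|r^l\|^{-2}$. Since $\ip{r^l}{r^m}=\|r^m\|^2$ for $l\le m$, we have $\ip{\tau_lr^l}{\tau_mr^m}=\min\{\tau_l,\tau_m\}$. So $\ip g{\tau_lr^l}/\sqrt2$ is a Brownian motion sampled at the times $\tau_l$. Cover $[N^{-2},1]$ by $O(\log N)$ intervals $[\tau/2,\tau]$. The reflection principle on each gives $\Pp\{Z>v\}\le O(\log N)\,e^{-v^2/8}$. Integration over $v$ finishes the proof.
\end{IEEEproof}

For the last lemma, let $G$ be an $M\times kp$ Gaussian matrix whose columns are split into $k$ groups of size $p$. Draw an index $j_i$ uniformly from group $i$. Draw $b$ uniformly from
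\[
\Omega=\Big\{b\in\R^k:\ \|b\|=1,\ \tfrac1{2\sqrt k}\le b_i\le\tfrac2{\sqrt k}\text{ for all }i\Big\},
\]
and draw $\xi\sim\mathcal N(0,I_M)$, all independently. For $0<\nu<1$, set
\begin{equation}\label{eq:plant}
z=\sqrt{1-\nu^2}\,Gc+\nu\xi,\qquad c=\textstyle\sum_ib_ie_{j_i}.
\end{equation}

\begin{lemma}[Planting]\label{lem:plant}
Fix $0<\eta<1/2$. Assume that $k\to\infty$, $k\le p^{1-\eta}$, $k\le M=o(k\log p)$, and
\begin{equation}\label{eq:budget}
(M-k+3)\log(1/\nu)\le(1-2\eta)\,k\log p .
\end{equation}
Then the total variation distance between $[G\ z]$ and a Gaussian matrix tends to zero.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal L_c$ be the likelihood ratio of \eqref{eq:plant}, for fixed $c$, with respect to the Gaussian law. Write $\E_0$ for expectation under the Gaussian law, and put
\[
\mathcal L=1\{\|z\|^2\le2M\}\,\E_c\mathcal L_c .
\]
Under both laws $z$ is standard Gaussian, so $\E_0\mathcal L\to1$. It suffices to prove $\E_0\mathcal L^2\le1+o(1)$.

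Take an independent copy $c'$ of $c$, with coefficients $b'$. Put $\gamma=1-\nu^2$ and $q=\gamma\ip c{c'}\in[0,1)$. In terms of the orthonormal Hermite polynomials $h_n$, a row $(g,z_1)$ contributes to $\mathcal L_c$ the factor $\sum_n\gamma^{n/2}h_n(z_1)h_n(\ip gc)$. Averaging the product of two such factors over $g$ gives $\sum_nq^nh_n(z_1)^2$. Mehler's formula now yields
\begin{align}
\E_0[\mathcal L_c\mathcal L_{c'}]&=(1-q)^{-M},\label{eq:m1}\\
\E_0[\mathcal L_c\mathcal L_{c'}\mid z]&=(1-q^2)^{-M/2}e^{q\|z\|^2/(1+q)}.\label{eq:m2}
\end{align}
Let $J$ be the number of indices shared by $c$ and $c'$. The case $J=0$ contributes at most $1$ to $\E_0\mathcal L^2$.

If $1\le J\le(1-\eta)k$, the definition of $\Omega$ gives $q\le4J/k$ and $q\le1-\eta/4$. By \eqref{eq:m1} and $\Pp\{J=j\}\le(k/p)^j$, this case contributes at most
\[
\sum_{j\ge1}\Big(\frac kp\,e^{16M/(\eta k)}\Big)^j=o(1).
\]

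It remains to treat $J>(1-\eta)k$. This event has probability at most $2^kp^{-(1-\eta)k}$ and is independent of $b,b'$. The set $\Omega$ has normalized spherical measure at least $e^{-3k}$, because a Gaussian vector with all coordinates in $[1,2]$ normalizes into $\Omega$. Using $q\le\gamma\ip b{b'}$, we bound the average of $(1-q^2)^{-M/2}$ over $b,b'$ by
\[
e^{3k}\sqrt k\int_0^1\frac{(1-t^2)^{(k-3)/2}}{(1-\gamma^2t^2)^{M/2}}\,dt\le e^{4k}\nu^{-(M-k+3)} .
\]
Here we used $1-\gamma^2t^2\ge\max\{1-t^2,\nu^2\}$. The truncation bounds the exponential in \eqref{eq:m2} by $e^M$. By \eqref{eq:budget}, this case contributes at most $e^{M+5k}p^{-\eta k}=o(1)$.
\end{IEEEproof}

\subsection{A Single Iteration of OMP$_e$}

We cannot exclude a false selection, as Theorem~\ref{thm:KE} does. The next lemma shows instead that every selection, correct or false, has a large correlation.

\begin{lemma}\label{lem:single}
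Suppose that the columns indexed by $T$ and by the false indices selected so far have least singular value at least $\sigma>0$. Let $S\neq\emptyset$ be the unselected part of $T$. Then the current residue satisfies
\[
\|r\|\ge\sigma\|x_S\|,\qquad u(r)\ge\sigma/\sqrt{s(x)} .
\]
\end{lemma}
\begin{IEEEproof}
The residue is a combination of these columns whose coefficients on $S$ are $x_S$. This gives the first inequality. As $r$ is orthogonal to the selected columns,
\[
\|r\|^2=\sum_{i\in S}x_i\ip{\phi_i}r\le\sqrt{s(x)}\,\|x_S\|\,u(r)\|r\| ,
\]
which gives the second.
\end{IEEEproof}

\subsection{Uniform Recovery Guarantees for OMP$_e$}

For a signal fixed in advance, the false columns are independent of $y$, as exploited by Tropp and Gilbert \cite{TG}. To cover all signals, we apply this independence to a finite family of possible runs. We describe the signals by spherical coordinates in the order of selection. The size of the family then does not depend on the dynamic range.

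\begin{theorem}\label{thm:upper}
Let $\Phi$ be Gaussian, and let $1\le f\le K$ with $K+f\le M\le N$. Put $D=M-K-f+1$ and
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{D^2}{e^2M}\exp\Big(-\frac2D\Big[\log\binom N{K+f}+K\Big]\Big).
\end{equation}
With probability at least $1-3e^{-K}$, OMP$_e$ recovers, with $n_f<f$, every nonzero $K$-sparse signal such that
\begin{equation}\label{eq:cond}
s(x)\le\frac{f\sigma^2}{400\,K\log N}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:sv} and a union bound, the following hold outside an event of probability $2e^{-K}$. Every $K+f$ columns have least singular value at least $\sigma$, and $\|\Phi\|\le4\sqrt N$.

Define a \emph{pattern} to consist of
\begin{itemize}
\item an integer $1\le k\le K$;
\item distinct indices $j_1,\dots,j_k,l_1,\dots,l_f$;
\item integers $0\le m_1\le\dots\le m_f<k$;
\item angles $\alpha_1,\dots,\alpha_{k-1}\in[0,2\pi]$ that are multiples of $N^{-3}$.
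\end{itemize}
There are at most $KN^{K+f}K^f(8N^3)^K\le N^{10K}$ patterns. Each determines unit vectors
\begin{equation}\label{eq:v}
v_k=e_{j_k},\qquad v_m=\cos\alpha_m\,e_{j_m}+\sin\alpha_m\,v_{m+1}.
\end{equation}
For $1\le a\le f$, let $R_a$ be the component of $\Phi v_{m_a+1}$ orthogonal to the columns $j_1,\dots,j_{m_a},l_1,\dots,l_{a-1}$. It is almost surely nonzero. Put $\zeta_a=\ip{\phi_{l_a}}{R_a}/\|R_a\|$.

Given the columns $j_1,\dots,j_k,l_1,\dots,l_{a-1}$, the variable $\zeta_a$ is standard normal. Hence, for a fixed pattern, $\sum_a\zeta_a^2$ is chi-square with $f$ degrees of freedom. It exceeds $t$ with probability at most $2^{f/2}e^{-t/4}$. Outside a further event of probability $2^{K/2}N^{-5K/2}\le e^{-K}$, we therefore have
\begin{equation}\label{eq:chi}
\sum_{a=1}^f\zeta_a^2\le50K\log N\quad\text{for all patterns.}
\end{equation}

Fix a matrix with these three properties. Suppose that the run on some $x$ satisfying \eqref{eq:cond} selects $f$ false indices $l_1,\dots,l_f$. List $T$ as $j_1,\dots,j_k$ in the order of selection, with the indices that are never selected at the end. Let $m_a$ be the number of correct indices selected before $l_a$. Then $m_a<k$, since the algorithm has not stopped.

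There are real angles for which \eqref{eq:v} produces, up to sign, all the normalized restrictions of $x$ to the sets $\{j_m,\dots,j_k\}$. Let $\bar R_a$ be defined like $R_a$, but with these angles. It is a multiple of the residue at which $l_a$ is selected. By Lemma~\ref{lem:single},
\[
\|\bar R_a\|\ge\sigma,\qquad \frac{|\ip{\phi_{l_a}}{\bar R_a}|}{\|\bar R_a\|}\ge\frac\sigma{\sqrt{s(x)}} .
\]
Round the angles down to obtain a pattern. By induction in \eqref{eq:v}, each $v_m$ moves by at most $KN^{-3}$. Thus $\|R_a-\bar R_a\|\le4N^{-3/2}$, and the normalized correlation changes by at most
\[
\|\phi_{l_a}\|\,\frac{2\|R_a-\bar R_a\|}{\|\bar R_a\|}\le\frac{32}{N\sigma}.
\]
Condition \eqref{eq:cond} implies $\sigma\ge\sigma/\sqrt{s(x)}\ge16$, so this change is at most $1$. Consequently $|\zeta_a|\ge\sigma/(2\sqrt{s(x)})$ for every $a$, and
\[
\sum_a\zeta_a^2\ge\frac{f\sigma^2}{4s(x)}\ge100K\log N .
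\]
This contradicts \eqref{eq:chi}.

So the run ends with $n_f<f$. The selected columns and those of $T$ are then jointly independent, and the zero residue forces the output to equal $x$.
\end{IEEEproof}

\subsection{A Lower Bound for All Matrices}

The lower bound for BP in \cite{FPRU} is a volume argument based on the null space property. OMP$_e$ does not need that property. However, its last correct selection supplies a weaker certificate, to which a volume argument also applies.

\begin{theorem}\label{thm:all}
Let $\Phi\in\R^{M\times N}$ be arbitrary and $2\le K\le N$. Suppose that each nonempty set of at most $K$ indices is the support of at least one signal which OMP$_e$ recovers. Then
\[
M\ge\max\Big\{K,\ \frac{\log\binom N{\lfloor K/2\rfloor}}{\log(K+1)}\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
The selected columns are independent, so $M\ge K$. Let $\|\cdot\|_\Phi$ be the norm on the range of $\Phi$ whose unit ball is the convex hull of the vectors $\pm\phi_i$. Put $k=\lfloor K/2\rfloor$, and take two different sets $A,B$ of size $k$.

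Consider a successful run on a signal with support $U=A\triangle B$. Let $j$ be the last index of $U$ to be selected, and let $r$ be the residue at which this happens. The vector $h=r/|\ip{\phi_j}r|$ satisfies $|\ip{\phi_i}h|\le1$ for all $i$, with equality at $j$. It is orthogonal to all other columns of $U$. Hence
\[
\|\Phi1_A-\Phi1_B\|_\Phi\ge|\ip{\Phi(1_A-1_B)}h|=1 .
\]
The $\binom Nk$ points $\Phi1_A$ are thus $1$-separated, and they lie in a ball of radius $k$. Comparing volumes gives $\binom Nk\le(2k+1)^M$.
\end{IEEEproof}

\subsection{On the Sharpness of the Uniform Guarantees}

We now show that Theorem~\ref{thm:upper} gives the exact threshold for Gaussian matrices.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Fix $\epsilon,\theta\in(0,1)$, and let $N\to\infty$ with $K\le N^\theta$. Let the integer $s\ge2$ and $f\in\{1,2,\dots,\infty\}$ satisfy $\min\{f,K\}/s\to\infty$. Let $\Phi$ be Gaussian, and define $M^\star$ by \eqref{eq:Mstar}.

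(a) If $M\ge(1+\epsilon)M^\star$, then w.h.p.\ OMP$_e$ recovers every $x\in\X(K,s)$, with $n_f=o(\min\{f,K\})$ uniformly in $x$.

(b) If $\theta<1/2$ and $M\le(1-\epsilon)M^\star$, then w.h.p.\ some $x\in\X(K,s)$ is not recovered by OMP$_e$ with $n_f\le f$. For $f=\infty$, this signal is not recovered at all.
\end{theorem}

In the proofs we write
\[
F=\min\{f,K\},\quad\Lambda=\log(F/s),\quad L=\log(N/K).
\]
Note that $\Lambda\to\infty$ and $L\ge(1-\theta)\log N$.

\begin{IEEEproof}[Proof of (a)]
Apply Theorem~\ref{thm:upper} with $f'=\lceil F/\Lambda\rceil=o(F)$ in place of $f$. The square bracket in \eqref{eq:sigma} is $(1+o(1))KL$. For large $N$ we have $D\ge2(1+\epsilon)KL/\Lambda$ and $D\ge\epsilon M/4$. Therefore, with $c=c(\epsilon,\theta)>0$,
\[
\frac{f'\sigma^2}{400K\log N}\ge\frac{cF}{\Lambda^2}\exp\Big(-\frac{(1+o(1))\Lambda}{1+\epsilon}\Big).
\]
Since $F=se^\Lambda$, the right side eventually exceeds $s$.
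\end{IEEEproof}

The signal used for (b) consists of many large coefficients, followed by $s$ equal ones on a set $S$. The large coefficients are recovered without error. Their positions are such that projecting them out nearly cancels the sum of the columns in $S$.

\begin{IEEEproof}[Proof of (b)]
\emph{Step 1: Parameters.} By Lemma~\ref{lem:s}, every nonempty support of size at most $K$ occurs in $\X(K,2)$. By Theorem~\ref{thm:all}, we may thus assume that $M\ge K$ and $M/\log N\to\infty$. We also have $M=o(K\log N)=o(\sqrt N)$. Put
\[
k=\lfloor(1-\tfrac\epsilon2)K\rfloor,\quad d=M-k,\quad p=\lfloor N/(2k)\rfloor,
\]
and $\nu=\exp(-(1-\frac{3\epsilon}4)KL/d)$. For large $N$,
\[
\epsilon M/2\le d\le2(1-\epsilon)KL/\Lambda .
\]
It follows that
\begin{equation}\label{eq:nu}
d/\log N\to\infty,\qquad\nu^2=o(e^{-\Lambda})=o(s/F).
\end{equation}
Since $\theta<1/2$ and $\log p\sim L$, the hypotheses of Lemma~\ref{lem:plant} hold for a sufficiently small fixed $\eta\le\epsilon/10$.

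Reserve $kp\le N/2$ columns as the matrix $G$ of that lemma. Partition the other indices into fixed sets $S,V,W$ with $|S|=s$. Passing to subsequences, we distinguish two cases.
\begin{itemize}
\item Case I: $f\le d/(400\log N)$. Take $|V|=4f$, $\beta=s/(32f)$ and $w=1_S-\beta1_V$. Here $F=f$.
\item Case II: $f>d/(400\log N)$. Take $V=\emptyset$ and $w=1_S$. Here $F\ge d/(400\log N)$.
\end{itemize}
In both cases $|W|\ge N/4$ and $\|w\|^2\le2s$. Write $\hat w=w/\|w\|$.

\emph{Step 2: Change of law.} For a Gaussian matrix, $z=\Phi\hat w$ is independent of $\Phi(I-\hat w\hat w^\top)$, and the latter contains $G$. Keep the latter, but generate $z$ by \eqref{eq:plant}. By Lemma~\ref{lem:plant}, the law of $\Phi$ changes by $o(1)$ in total variation. The assertion of (b) concerns $\Phi$ alone, so we may prove it under the new law. We condition on $j_1,\dots,j_k$ and $b$, and consider
\[
x=1_S+\sum_{i=1}^kH^{k+1-i}e_{j_i}.
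\]
The number $H$ is chosen sufficiently large after $\Phi$ has been drawn. Then $x\in\X(K,s)$, since $k+s\le K$ and $s\ge2$.

\emph{Step 3: The first $k$ iterations.} Let $\pi_ih_i$, with $\pi_i>0$ and $\|h_i\|=1$, be the component of $\phi_{j_i}$ orthogonal to $\phi_{j_1},\dots,\phi_{j_{i-1}}$. Each $\pi_i^2$ is chi-square with more than $d$ degrees of freedom. So w.h.p.\ all $\pi_i\ge\sqrt d/2$.

Fix $l\ne j_i$ and condition on $\phi_{j_1},\dots,\phi_{j_i}$. Then $\ip{\phi_l}{h_i}$ is normal, with mean $\hat w_l\sqrt{1-\nu^2}\,b_i\pi_i$ and variance at most $1$. By a union bound and \eqref{eq:nu}, w.h.p.\ all such pairs satisfy
\[
|\ip{\phi_l}{h_i}|\le2\pi_i/\sqrt k+\sqrt{6\log N}<\pi_i .
\]
As $H\to\infty$, the normalized residue after the selection of $j_1,\dots,j_{i-1}$ tends to $h_i$. Hence, for large $H$, OMP$_e$ first selects $j_1,\dots,j_k$.

Condition on these $k$ columns. Let $P$ be the projection onto their orthogonal complement, which we identify with $\R^d$. The rest of the run is OMP$_e$ with the columns $a_l=P\phi_l$ and the observation $y'=\sum_{j\in S}a_j$. From now on, residues are those of this second run. By \eqref{eq:plant},
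\begin{equation}\label{eq:A}
P\Phi=A\,(I-(1-\nu)\hat w\hat w^\top)
\end{equation}
on the remaining $N-k$ indices, where $A$ is a $d\times(N-k)$ Gaussian matrix.

\emph{Step 4: Bounds on the residues.} Put $u_*=\frac12\sqrt{\log N}$. We first show that w.h.p.
\begin{equation}\label{eq:ustar}
u(r)\ge u_*\quad\text{for all nonzero }r\in\R^d .
\end{equation}
For a fixed unit vector, all correlations with the columns in $W$ are below $u_*+1$ with probability at most $\exp(-N^{3/4})$. The sphere has a $1/(2\sqrt d)$-net of size at most $(1+4\sqrt d)^d=\exp(o(N^{3/4}))$. W.h.p.\ all these columns have norm at most $2\sqrt d$, and \eqref{eq:ustar} follows.

W.h.p.\ we also have $\|y'\|\le N$ and
\[
\Delta:=\|P\Phi w\|=\nu\|w\|\,\|P\xi\|\le2\nu\sqrt{sd}.
\]
The vector $y'-P\Phi w$ is a combination of the columns in $V$, with coefficients of $\ell_1$ norm at most $s/8$. Since $\|r\|^2=\ip r{y'}$, each nonzero residue satisfies
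\begin{equation}\label{eq:r1}
\|r\|\le s\,u(r)/8+\Delta .
\end{equation}
We claim that w.h.p.
\begin{equation}\label{eq:r2}
\|r\|\le s\,u(r)/4
\end{equation}
as long as at most $f$ false indices, and at most half of $S$, have been selected.

In Case II, \eqref{eq:nu} gives $\Delta=o(s\sqrt{\log N})$. The claim then follows from \eqref{eq:ustar} and \eqref{eq:r1}.

In Case I, apply Lemma~\ref{lem:sv}(b) with $t=\sqrt d/4$ to all sets of $6f$ columns of $A$. There are at most $e^{d/64}$ such sets. So w.h.p.\ $\|Av\|\ge\frac12\sqrt d\,\|v\|$ for all $6f$-sparse $v$. Write $r=P\Phi h$, where $h$ is $1_S$ minus the current estimate of the second run. The supports of $h$ and $w$ together have at most $6f$ elements. Moreover, $h$ equals $1$ on at least $s/2$ indices of $S$ and vanishes on at least $3f$ indices of $V$. By \eqref{eq:A},
\begin{align*}
\|r\|^2&\ge\frac d4\min_{t\in\R}\|h-tw\|^2\\
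&\ge\frac d4\min_{t\in\R}\Big[\frac s2(1-t)^2+3f\beta^2t^2\Big]\ge\frac{c\,ds^2}f
\end{align*}
for an absolute $c>0$. By \eqref{eq:nu}, $\Delta^2=o(ds^2/f)$. Thus $\Delta\le\|r\|/2$, and \eqref{eq:r1} implies \eqref{eq:r2}.

\emph{Step 5: Too few indices of $S$ can be selected.} Take distinct $i,j\in S$. Since $e_i-e_j\perp w$, equation \eqref{eq:A} shows that $a_i-a_j\sim\mathcal N(0,2I_d)$. It also shows that this vector is jointly independent of $a_i+a_j$ and all other columns. In particular, it is independent of the run of OMP$_e$ on $y'$ with the columns $i$ and $j$ deleted.

Let $Z_{ij}$ be the variable of Lemma~\ref{lem:BM} for that run and $g=a_i-a_j$. Call $j\in S$ \emph{exceptional} if
\[
\frac2s\sum_{i\in S\setminus\{j\}}Z_{ij}\ge\frac{u_*}2 .
\]
By Lemma~\ref{lem:BM} and Markov's inequality, the expected number of exceptional indices is $O(s\sqrt{\log\log N/\log N})$. So w.h.p.\ there are fewer than $s/2$.

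Suppose now that $x$ is recovered with $n_f\le f$. When the last index $j$ of $S$ is selected, $\|r\|^2=\ip{a_j}r$. Hence $\|r\|=u(r)\ge u_*\ge1$ at that moment. All residues up to it therefore have norms in $[1,N]$.

Consider any of the first $\lfloor s/2\rfloor+1$ indices $j$ selected from $S$. Just before its selection, let $r$ be the residue and $S'$ the unselected part of $S$. Then $|S'|\ge s/2$ and $\sum_{i\in S'}\ip{a_i}r=\|r\|^2$, so that
\[
\frac{\ip{a_j}r}{\|r\|}=\frac{\|r\|}{|S'|}+\frac1{|S'|}\sum_{i\in S'}\frac{\ip{a_j-a_i}r}{\|r\|}.
\]
For $i\in S'\setminus\{j\}$, the run so far coincides with the run in which $i$ and $j$ are deleted. Together with \eqref{eq:r2}, this gives
\[
u(r)\le\frac{u(r)}2+\frac2s\sum_{i\in S\setminus\{j\}}Z_{ij}.
\]
By \eqref{eq:ustar}, $j$ is exceptional. We have found more than $s/2$ exceptional indices, which is a contradiction.
\end{IEEEproof}

\section{Phase Transitions and False Indices}\label{sec:PT}

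\subsection{Phase Transitions}

We first compare OMP$_e$, OMP$_K$ and BP on the same class of signals.

\begin{corollary}\label{cor:compare}
Fix $\theta,\epsilon\in(0,1)$. Let $K\to\infty$, $K\le N^\theta$ and $2\le s\le K^{1-\epsilon}$.

(a) The least number of rows of a matrix with which OMP$_e$ recovers all of $\X(K,s)$ is
\[
\Theta\big(K\log(N/K)/\log K\big),
\]
and Gaussian matrices attain this order.

(b) Every matrix with which BP recovers all of $\X(K,s)$ has $\Omega(K\log(N/K))$ rows.

(c) If $\theta<1/2$ and $\Phi$ is Gaussian with $M=o(K\log(N/K))$, then w.h.p.\ OMP$_K$ fails on some signal in $\X(K,2)$ with exactly $K$ nonzero entries.
\end{corollary}
\begin{IEEEproof}
Part (a) combines Theorems~\ref{thm:all} and \ref{thm:sharp}(a).

Whether $x$ is the unique solution of BP depends only on its sign pattern, and all $K$-sparse sign patterns occur in $\X(K,2)$. So in (b), BP recovers all $K$-sparse signals. This requires $\Omega(K\log(N/K))$ rows \cite{FPRU}.

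For (c), let $f\to\infty$ so slowly that $M\le M^\star/2$ with $s=2$. Take the signal from the proof of Theorem~\ref{thm:sharp}(b), or the one given by Theorem~\ref{thm:all} if $M$ is below the bound there. Its run selects a false index $l$ within $K$ iterations, unless $M<K$, in which case failure is trivial. The signal can be taken with integer entries. Almost surely, no such signal produces a tie between a correct and a false index up to its first false selection. Now add sufficiently small, geometrically decaying entries at indices other than $l$, until the support has size $K$. The new signal lies in $\X(K,2)$. Ties between two false indices also have probability zero, so it suffices that the preceding correct selections are unchanged. This is so if they involve no ties. It can be arranged otherwise by first perturbing the nonzero entries: along a fixed order of selection, ties between correct indices occur only on finitely many hyperplanes, and both constructions permit such a perturbation. Indeed, Theorem~\ref{thm:all} allows any signal on each support, and for the signal of Theorem~\ref{thm:sharp}(b) ties are excluded almost surely by Step~3 and the independence in Step~5. Hence OMP$_K$ selects $l$ and fails.
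\end{IEEEproof}

Next we use the coordinates $\lambda=M/N$ and $\rho=K/M$ of the phase diagrams in \cite{KE}. For $s=o(K/\log K)$, the uniform phase transition of OMP$_e$ is the line $\rho=1$.

\begin{corollary}\label{cor:prop}
Let $\Phi$ be Gaussian, with $M/N\to\lambda\in(0,1)$ and $K/M\to\rho\in(0,1)$. There is $C=C(\lambda,\rho)$ such that w.h.p.\ OMP$_e$ recovers every $K$-sparse $x$ with $s(x)\le K/(C\log N)$. Moreover, $n_f\le C\,s(x)\log N$.
\end{corollary}
\begin{IEEEproof}
For $f\le\min\{K,(M-K)/2\}$, equation \eqref{eq:sigma} gives $\sigma^2\ge cK$ with $c=c(\lambda,\rho)>0$. Theorem~\ref{thm:upper} holds for all these $f$ at once with probability at least $1-3Ke^{-K}$. Given $x$, take $f=\lceil400\,s(x)\log N/c\rceil$.
\end{IEEEproof}

\begin{remark}
Gaussian, uniform and CARS signals typically have $s(x)$ of order $K$, so Theorem~\ref{thm:sharp} does not apply to them directly. The encoder can create the spread, as in power allocation for superposition codes \cite{JB}. Let $Q=\mathrm{diag}((3R)^{-j})_{j\le N}$. If the nonzero magnitudes of a $K$-sparse $x$ are within a factor $R$ of each other, then $Qx\in\X(K,2)$ by Lemma~\ref{lem:s}. One can thus measure with $\Phi Q$, run OMP$_e$ with $\Phi$, and rescale. For $K\le N^\theta$, this recovers all such signals from $(1+\epsilon)(K+2K\log(N/K)/\log K)$ measurements. It does require very high precision.
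\end{remark}

\subsection{Number of False Indices}

The histograms in \cite{KE} describe $n_f$ for random signals. Theorem~\ref{thm:sharp} determines its growth in the worst case.

\begin{corollary}\label{cor:nf}
Let $\Phi$ be Gaussian, $K=N^{\theta+o(1)}$ with $0<\theta<1/2$, and $K/M\to\rho\in(0,1)$. Let $2\le s=N^{\alpha+o(1)}$ with $0\le\alpha<\theta$, and put
\[
\kappa=\alpha+\frac{2\rho(1-\theta)}{1-\rho}.
\]
If $\kappa<\theta$, then w.h.p.\ OMP$_e$ recovers all of $\X(K,s)$, and
\[
\max_{x\in\X(K,s)}n_f=N^{\kappa+o(1)} .
\]
If $\kappa>\theta$, then w.h.p.\ some signal in $\X(K,s)$ is not recovered.
\end{corollary}
\begin{IEEEproof}
For $f=\lceil N^a\rceil$ with $\alpha<a\le\theta$, we have $M^\star/K\to1+2(1-\theta)/(a-\alpha)$. This limit is below $1/\rho$ if $a>\kappa$, and above it if $a<\kappa$. The case $f=\infty$ has the same threshold as $a=\theta$. Now apply Theorem~\ref{thm:sharp}.
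\end{IEEEproof}

\section{Conclusion}

We have found the exact number of Gaussian measurements with which OMP$_e$ uniformly recovers sparse signals with widely spread magnitudes, for any budget of false indices that is large compared with $s$. This number lies below the range in which the RIP conditions, or uniform recovery by BP, are possible. For $s\le K^{1-\epsilon}$, no matrix improves on it by more than a constant factor. The advantage of OMP$_e$ over OMP$_K$ and BP that was seen experimentally in \cite{KE} thus has a worst-case counterpart, in which the ratio of the measurement counts is unbounded.

All our results concern noise-free measurements and exact arithmetic. Two questions remain. The converse in Theorem~\ref{thm:sharp} is proved only for $\theta<1/2$, a restriction that comes from Lemma~\ref{lem:plant}. Also, for the class of all $K$-sparse signals, Theorem~\ref{thm:all} and the guarantee of \cite{Zhang} differ by a factor of order $\log K$, and we do not know which is closer to the truth.

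\end{document}
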